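# A Regeneration Approach for Web Aggregation: Approximate Rank $r$ Yields $O(r)$ Groups for PageRank at Small Teleportation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregation replaces a large web by a small one on which PageRank is easier to compute. Distributed algorithms need the small link matrix to be stochastic, a property that linear model reduction does not preserve. We show that, for small teleportation probabilities, this requirement costs only a constant factor in the order. Suppose that at one teleportation probability $m_0$, the personalized PageRank matrix is within $1/2$ of a matrix of rank $r$ in the induced 1-norm. Then one stochastic web of $O(r)$ overlapping groups reproduces every personalized PageRank vector, at every teleportation probability $m$, with error $O(\log^C(2r)\sqrt{m/m_0})$. The constants are universal, though very large. No reversibility, weak coupling or separation of time scales is assumed. The proof rests on a quantitative version of Doeblin's theory, which gives exact regeneration with a linear number of distributions in polylogarithmic time. For chains whose one-step matrix is within $1/2$ of rank $r$, we also obtain a stochastic model of nearly linear order for the continuous-time dynamics, accurate at all times after an initial layer.

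## 1 Introduction

PageRank scores the pages of the web by the long-run behavior of a surfer who follows links and, with probability $m$ at each step, jumps to a random page [1, 2]. Its computation becomes harder as the web grows and as $m$ decreases. Distributed randomized schemes share the load among the pages [3] or among clusters of pages [4].

Ishii, Tempo and Bai [5] reduce the load by aggregation. They form groups in which every page has at most a fraction $\delta$ of external links, and they keep the remaining pages as single groups. A recursion over the groups then gives PageRank with an error bound of order $\delta/m$. They stress two points about the singular perturbation methods that motivate their work [6, 7]. The web need not be weakly coupled in the way those methods require. Moreover, the reduced matrix from singular perturbation need not be stochastic, whereas gossip algorithms depend on stochasticity.

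These points lead to a general question. If a web has a linear reduced model of order $r$, of any kind, how large must a *stochastic* one be? For general positive systems, the order of an exact positive realization cannot be bounded by that of a linear one [8]. For Markov chains there is the further difficulty that the error made in one step is repeated about $1/m$ times.

The aim of this paper is to answer the question for small $m$. Our only assumption is that the transition matrix over about $\tau$ steps is at distance less than one from a matrix of rank $r$. For distance at most $1/2$, the results are as follows, with $C$ a universal constant.

1. There is a stochastic aggregated web of order at most $Cr$ whose PageRank error is at most $C\log^C(2r)\sqrt{m\tau}$, for all $m$ and all teleportation vectors. For any fixed $b\ge1$, order $Cr^{1+1/b}$ removes the dependence of the error on $r$ (Theorem 1).
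2. Within $C\log^C(2r)$ such transitions, the chain can be made to restart exactly, with probability at least $1/2$, from one of $Cr$ fixed distributions (Theorem 2). A power of $\log r$ is necessary here (Proposition 2).
3. If the assumption holds for the $\tau$th power of the link matrix, the continuous-time dynamics has a stochastic model of order $r\tau$, up to logarithmic factors. It meets a prescribed accuracy at all times after an initial layer (Theorem 3).

The given low-rank model may have negative entries, and it may be useless for PageRank at small $m$. It serves only as evidence that the chain has little memory. The error of the aggregated web tends to zero with $m$.

Sections 2 and 3 describe the problem. Section 4 presents the main result and reduces it to the regeneration theorem, which is proved in Section 5. Section 6 treats the dynamics. Earlier methods and the origins of our tools are discussed in Section 7, and Section 8 concludes.

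*Notation*: Inequalities between vectors or matrices are entrywise, as are products of functions. A matrix, not necessarily square, is *stochastic* if it is nonnegative with unit column sums. The norm $\|\cdot\|_1$ is the induced 1-norm. In proofs we use transposes, written as kernels $P(x,y)$ with unit row sums. Measures are then row vectors, and $P(x,S)=\sum_{y\in S}P(x,y)$. Stopping times may use randomness independent of the chain. We write $\log$ for the logarithm to base 2, and $C$ for universal constants that may change from line to line.

## 2 The PageRank problem

Let $\mathcal V$ be a set of $n$ pages, and let the link matrix $A\in\mathbb R^{n\times n}$ be any stochastic matrix. Given $m\in(0,1)$ and a probability vector $v$, the PageRank vector $\pi^*$ is the fixed point of the power method
$$\pi(k+1)=(1-m)A\pi(k)+mv. \tag{1}$$
Thus $\pi^*=R_m(A)v$, where
$$R_m(A):=m[I-(1-m)A]^{-1}=m\sum_{k\ge0}(1-m)^kA^k .$$
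This stochastic matrix is the *personalized PageRank matrix*. The usual PageRank corresponds to uniform $v$. A bound on $R_m(A)$ in the induced 1-norm covers all $v$ at once.

## 3 Problem formulation

### 3.1 Web aggregation

**Definition 1.** An *aggregated web of order $s$* is a triple of stochastic matrices $V\in\mathbb R^{s\times n}$, $\Phi\in\mathbb R^{s\times s}$ and $W\in\mathbb R^{n\times s}$.

Here $V$ assigns pages to groups, $\Phi$ is the link matrix among the groups, and $W$ distributes the value of each group over pages. Unlike in [5], a page may be shared by several groups. We seek one triple, independent of $m$, for which $WR_m(\Phi)V$ is close to $R_m(A)$.

**Assumption 1.** There are $\gamma\in(0,1]$ and a real matrix $B$ of rank at most $r$ such that one of the following holds:

(i) $\|A^\tau-B\|_1\le1-\gamma$ for an integer $\tau\ge1$.

(ii) $\|R_{1/\tau}(A)-B\|_1\le1-\gamma$ for a real $\tau>1$.

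The zero matrix is at distance 1 from every stochastic matrix. The assumption therefore asks only that rank $r$ do somewhat better than rank zero.

### 3.2 Regeneration rules

The groups will be the distributions $\nu_j$ in the following definition.

**Definition 2.** Let $X_0,X_1,\dots$ be a Markov chain on $\mathcal V$. A *regeneration rule of order $s$ and time constant $T\in\mathbb N$* consists of probability measures $\nu_1,\dots,\nu_s$ and, for each initial page $x$, a stopping time $\sigma\ge1$ with a label in $\{1,\dots,s\}$ determined at that time. For some numbers $h_k(x,j)$ and all $k,j,y$, it must satisfy
$$\mathbb P_x\{\sigma=k,\ \text{label}=j,\ X_k=y\}=h_k(x,j)\,\nu_j(y), \tag{2}$$
$$\mathbb P_x\{\sigma>kT\}\le2^{-k}. \tag{3}$$

Given the label, the position at time $\sigma$ depends neither on the initial page nor on the elapsed time. Since (2) is an identity, repeating the rule accumulates no error.

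## 4 Aggregation-based PageRank computation

### 4.1 Aggregated PageRank and its approximation error

The main result is the following.

**Theorem 1.** *Under Assumption 1, for each $b\ge1$ there is an aggregated web of order $s\le C(r/\gamma)^{1+1/b}$ such that*
$$\|R_m(A)-WR_m(\Phi)V\|_1\le \frac{C\,b^{C}}{\gamma}\sqrt{m\tau}\qquad\text{for all } m\in(0,1). \tag{4}$$
*In particular, $b=\log(2r/\gamma)$ gives $s\le 2Cr/\gamma$.*

**Remark 1.** A linear reduced model of order $r$, with arbitrary real matrices, has rank at most $r$. If its error is at most $1/2$ at a single value $m_0$, then Assumption 1 (ii) holds with $\tau=1/m_0$. Hence a stochastic model of order $O(r)$ has error at most $\epsilon$ for every $m\le\epsilon^2m_0/(C\log^C(2r))$, and it is exact in the limit $m\to0$. The order cannot in general be less than $r$, as $A=I_r$ shows.

The aggregated web is used as follows.

**Algorithm 1.**

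1. Compute the fixed point $\xi^*$ of the $s$-dimensional recursion $\xi(k+1)=(1-m)\Phi\xi(k)+mVv$.
2. Set $\pi(0)=W\xi^*$.
3. If desired, apply $k$ steps of (1).

Step 1 is a PageRank problem with a stochastic link matrix, which is the form that the gossip scheme of [5] is designed for. Step 3 multiplies the error bound (4) by $(1-m)^k$. Since $(1-m)^k\sqrt m\le1/\sqrt k$,
$$\|\pi(k)-\pi^*\|_1\le C\gamma^{-1}b^C\sqrt{\tau/k}.$$
So the number of page-level exchanges needed for a given accuracy is bounded independently of $m$, $v$ and $n$.

Theorem 1 depends on the next result, whose hypothesis is a form of Doeblin's condition.

**Theorem 2.** *Let $Q$ be a transition kernel on a finite set. Suppose that a measure $w\ge0$ of total mass at most $\rho$ satisfies*
$$\sum_y\min\{Q(x,y),w(y)\}\ge\gamma>0\qquad\text{for all }x. \tag{5}$$
*Then for each $b\ge1$, the chain has a regeneration rule of order $s\le C(\rho/\gamma)^{1+1/b}$ and time constant $T\le Cb^C/\gamma$.*

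The proof is given in Section 5. Two lemmas connect this theorem to PageRank.

**Lemma 1.** *Let $Q$ be a transition kernel with $\|Q^T-B\|_1\le1-\gamma$, where $B$ has rank at most $r$. Then (5) holds with $\rho=2r$.*

*Proof:* By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $\{e_i\}$ be such a basis for the column space of $B$ under the 1-norm. Put $w(y)=2\sum_i|e_i(y)|$, which has mass at most $2r$. Each column of $B$ has norm at most 2, so $|B_{yx}|\le w(y)$. Hence
$$\sum_y\big(Q(x,y)-w(y)\big)_+\le\sum_y|Q(x,y)-B_{yx}|\le1-\gamma,$$
which is (5). ∎

**Lemma 2.** *Let $P=A^T$, and let $J\in\mathbb R^{n\times s}$ and $N\in\mathbb R^{s\times n}$ be nonnegative with unit row sums. Suppose that from each $x$, the chain with kernel $P$ has a stopping time $\sigma$ such that $X_\sigma$ has law $(JN)(x,\cdot)$ and*
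$$\mathbb E_x\sigma\ge\tau\ge1,\qquad \mathbb E_x\sigma^2\le\kappa\tau .$$
*Then some aggregated web of order $s$ satisfies $\|R_m(A)-WR_m(\Phi)V\|_1\le12\sqrt{\kappa m}$ for all $m\in(0,1)$.*

*Proof:* The hypotheses give $\kappa\ge\tau$ and $\mathbb E_x\sigma\le\kappa$. Let $G(x,y)$ be the expected number of visits to $y$ strictly before $\sigma$. By optional stopping,
$$G(I-P)=I-JN .$$
Let $\nu_i$ be the $i$th row of $N$, let $d_i=\mathbb E_{\nu_i}\sigma\ge\tau$, and let $D=\operatorname{diag}(d_i)$. Define
$$\Gamma=D^{-1}(NJ-I),\qquad\Lambda=D^{-1}NG .$$
Then $V=J^T$, $\Phi=(I+\Gamma)^T$ and $W=\Lambda^T$ are stochastic, and $\Lambda(P-I)=\Gamma N$.

Put $\mu=m/(1-m)$ and $\widetilde R=R_m(\Phi)^T=\mu(\mu I-\Gamma)^{-1}$. Fix a function $f$ with $|f|\le1$, and let $g=R_m(A)^Tf$ and $u=Ng$. We must bound $|g-J\widetilde R\Lambda f|$. From $(I-P)g=\mu(f-g)$ we obtain
$$|g-Ju|(x)\le2\mu\,\mathbb E_x\sigma,\qquad \Gamma u=-\mu\Lambda(f-g). \tag{6}$$
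The second relation gives $|\Gamma u|\le2\mu$ and
$$u=\widetilde R\Lambda f+\widetilde Re,\qquad e:=u-\Lambda g. \tag{7}$$

To estimate $e_i$, start the chain from $\nu_i$. Then $d_ie_i=-\mathbb E\sum_{k<\sigma}(g(X_k)-u_i)$. The martingale
$$M_k=g(X_k)-u_i+\sum_{l<k}(I-P)g(X_l)$$
differs from $g(X_k)-u_i$ by at most $2\mu k$. Let $\omega_i=\mathbb E(g(X_\sigma)-u_i)^2$, so that $\|M_\sigma\|_{L^2}\le\sqrt{\omega_i}+2\mu\|\sigma\|_{L^2}$. The Cauchy–Schwarz and Doob inequalities give
$$d_i|e_i|\le\mathbb E\Big[\sigma\max_{k\le\sigma}|M_k|\Big]+\mu\mathbb E\sigma^2\le2\sqrt{\omega_i\,\mathbb E\sigma^2}+5\mu\mathbb E\sigma^2 .$$
Since $\mathbb E\sigma^2\le\kappa d_i$,
$$|e_i|\le2\sqrt{\kappa\,\omega_i/d_i}+5\kappa\mu. \tag{8}$$

Next we bound the average of $\omega_i/d_i$. With $q=N(g^2)$ and $NJ=I+D\Gamma$, expanding the square gives
$$\omega=D\Gamma q-2u\,(D\Gamma u)+(q-u^2).$$
By (6) and Jensen's inequality, $g^2(x)\le J(u^2)(x)+4\mu\mathbb E_x\sigma$. Applying $N$ yields $q-u^2\le D\Gamma(u^2)+4\mu d$. Therefore
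$$D^{-1}\omega\le\Gamma(q+u^2)+8\mu .$$
Now $\widetilde R\Gamma=\mu(\widetilde R-I)$ and $0\le q+u^2\le2$, so $\widetilde RD^{-1}\omega\le10\mu$. Combining this with (6)–(8) and Jensen's inequality, we arrive at
$$|g-J\widetilde R\Lambda f|\le2\sqrt{10\kappa\mu}+7\kappa\mu .$$
If $\kappa m\le1/36$, then $\mu\le36m/35$ and the right side is at most $8\sqrt{\kappa m}$. Otherwise the trivial bound 2 suffices. ∎

*Proof of Theorem 1:* In case (i) of Assumption 1, let $\chi=\tau$. In case (ii), let $\chi$ be geometric on $\{1,2,\dots\}$ with mean $\tau$. In both cases $\mathbb E\chi^2\le2\tau^2$. Put $Q=\mathbb E[(A^T)^\chi]$. Then $Q^T$ equals $A^\tau$ or $AR_{1/\tau}(A)$, so it is within $1-\gamma$ of $B$ or $AB$, respectively. By Lemma 1 and Theorem 2, $Q$ has a regeneration rule of order $s\le C(r/\gamma)^{1+1/b}$ and time constant $T\le Cb^C/\gamma$.

Let $\chi_1,\chi_2,\dots$ be independent copies of $\chi$. Observing the chain $A^T$ at their partial sums gives a chain with kernel $Q$. Apply the rule to it, and let $\sigma_0$ be the resulting stopping time. Then $\sigma=\chi_1+\dots+\chi_{\sigma_0}$ is a stopping time for the original chain. The law of $X_\sigma$ is given by $JN$, where $J=\sum_kh_k$ and $N$ has rows $\nu_j$.

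Clearly $\mathbb E_x\sigma\ge\mathbb E\chi_1=\tau$. The event $\{\sigma_0\ge l\}$ is independent of $\chi_l$, so (3) gives
$$\|\sigma\|_{L^2}\le\sqrt2\,\tau\sum_{l\ge1}\mathbb P_x\{\sigma_0\ge l\}^{1/2}\le\sqrt2\,\tau T\sum_{k\ge0}2^{-k/2}\le5\tau T .$$
Lemma 2 with $\kappa=25\tau T^2$ now gives
$$\|R_m(A)-WR_m(\Phi)V\|_1\le60\,T\sqrt{m\tau}, \tag{9}$$
which proves (4). ∎

### 4.2 Example

Take any directed graph on $r$ hosts in which each host points to at least one host. Call a page *permitted* for a host if it lies in a host to which that one points. Let each page link to an arbitrary set containing at least $7/8$ of the pages permitted for its host, and to no others. Then
$$\|A-W_0V_0\|_1\le1/4,$$
where $V_0$ sends a page to its host and $W_0$ is uniform on the permitted pages. So Assumption 1 holds with $\tau=1$, even if every link is external.

The model $W_0V_0$ itself can fail completely. Place hosts of equal size on a path with loops at its ends, and let every page omit a quarter of its leftward links. As $m\to0$, the true PageRank concentrates near the right end, while the model predicts the uniform vector.

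When the crude model is stochastic, as here, a short argument gives explicit constants at quadratic order.

**Proposition 1.** *Suppose that $\|A^\tau-W_0V_0\|_1\le1/4$ for stochastic $W_0\in\mathbb R^{n\times r}$ and $V_0\in\mathbb R^{r\times n}$. Then some aggregated web of order at most $r^2$ has error at most $120\sqrt{m\tau}$ for all $m$.*

*Proof:* Let $Q=(A^\tau)^T$, $H=V_0^T$ and $N=W_0^T$. Put $\psi(x,y)=\min\{1,Q(x,y)/HN(x,y)\}$, with value 1 where the denominator vanishes. Then $\sum_yHN(x,y)(1-\psi(x,y))\le1/8$.

From $x$, draw $i,y,j,z$ successively using $H,N,H,N$. Given $(i,j)$, the law of $y$ depends on neither $x$ nor $z$. Let $\alpha_{ij}(x)$ and $\beta_{ij}(z)$ be the means of $1-\psi(x,y)$ and $1-\psi(y,z)$ under this law. The mean of $\psi(x,y)\psi(y,z)$ is at least $(1-\alpha-\beta)_+$, which is at least $(1-2\alpha)_+(1-2\beta)_+$. Hence
$$Q^2(x,z)\ge\sum_{i,j}H(x,i)\big(1-2\alpha_{ij}(x)\big)_+\,NH(i,j)\,\big(1-2\beta_{ij}(z)\big)_+N(j,z).$$

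The right side has $r^2$ nonnegative terms of product form. Its row sums are at least $1-2\mathbb E\alpha-2\mathbb E\beta\ge1/2$. After two steps from $x$ to $z$, announce the label $(i,j)$ with probability equal to its term divided by $Q^2(x,z)$, and otherwise try again. This is a regeneration rule with $T=2$, so (9) applies. ∎

## 5 Multi-level construction of the groups

This section proves Theorem 2. Regard $w$ as a volume. Over a few steps, the chain either stays in a set of small volume or spreads out. In the first case, we make it regenerate using few distributions. In the second, its law is dominated by a measure of much smaller mass, and we repeat the argument at the next level.

### 5.1 Approximation from below

Exact regeneration needs a low-rank approximation that nowhere exceeds the kernel, even where the kernel is extremely small. Fourth powers admit one of polynomial size.

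**Lemma 3.** *Let $S$ be a finite probability space and let $\psi:S\times S\to[0,1]$. Put*
$$\psi_2(x,z)=\mathbb E_y\,\psi(x,y)\psi(y,z),\qquad\psi_4(x,z)=\mathbb E_y\,\psi_2(x,y)\psi_2(y,z).$$
*For each $\theta\in(0,1)$, there is a sum $\widehat\psi$ of at most $q=\lceil64\theta^{-12}\rceil$ products $f_i(x)g_i(z)$ of nonnegative functions such that*
$$\psi_4-5\theta\le\widehat\psi\le\psi_4\quad\text{everywhere}.$$

*Proof:* Call a pair $(x',z')$ *rare* if $\psi_2(x',z')<\theta^3/2$. With $x',z'$ independent, let
$$\beta(y)=\mathbb E_{x',z'}\big[\psi(x',y)\psi(y,z')\mathbf 1\{(x',z')\text{ is rare}\}\big].$$
Call $y$ *good* if $\beta(y)\le\theta^2/2$. Since $\mathbb E\beta\le\theta^3/2$, a random $y$ is good with probability at least $1-\theta$.

We have $\psi_4(x,z)=\mathbb E_{x',z'}\psi(x,x')\psi_2(x',z')\psi(z',z)$. Separating the rare pairs therefore gives, for all $x,y,z$,
$$\psi_2(x,y)\psi_2(y,z)=\mathbb E_{x',z'}\psi(x,x')\psi(x',y)\psi(y,z')\psi(z',z)\le\beta(y)+2\theta^{-3}\psi_4(x,z).$$
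Consequently,
$$y\text{ good},\quad\psi_2(x,y)\ge\theta,\quad\psi_2(y,z)\ge\theta\quad\Longrightarrow\quad\psi_4(x,z)\ge\theta^5/4. \tag{10}$$

Draw $y_1,\dots,y_q$ independently. The quantity
$$\Delta=\mathbb E_{x',z'}\Big|\frac1q\sum_i\psi(x',y_i)\psi(y_i,z')-\psi_2(x',z')\Big|$$
has mean at most $1/(2\sqrt q)\le\theta^6/16$. By Markov's inequality, with probability at least $1/4$ we have $\Delta\le\theta^6/4$ and at most $2\theta q$ of the points are not good. Fix such a sample, and put
$$c(x,z)=\frac1q\sum_i\psi_2(x,y_i)\psi_2(y_i,z).$$
The difference $c-\psi_4$ is the average of the expression inside $\Delta$ against $\psi(x,x')\psi(z',z)\in[0,1]$. Hence $|c-\psi_4|\le\theta^6/4$ everywhere.

Form $c'$ from $c$ by dropping the points that are not good and replacing each factor smaller than $\theta$ by zero. The terms keep their product form, and $c-3\theta\le c'\le c$. Wherever $c'>0$, (10) gives
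$$c'\le\psi_4+\theta^6/4\le(1+\theta)\psi_4 .$$
So $\widehat\psi=c'/(1+\theta)$ satisfies $\widehat\psi\le\psi_4$ everywhere, and $\widehat\psi\ge c'-\theta\ge\psi_4-5\theta$. ∎

### 5.2 Passing from one level to the next

A *trial of length $T$* is a stopping rule for the chain $Q$, defined from every initial page, with three kinds of outcome.

- It may announce a label at a time in $\{1,\dots,T\}$, subject to (2).
- It may announce *pass* at time $T$.
- It may announce *fail* at time $T$.

Its *failure rate* is $\max_x\mathbb P_x\{\text{fail}\}$. Its *pass kernel* is $K(x,y)=\mathbb P_x\{\text{pass},X_T=y\}$. The trial has *mass $\rho$* if $K(x,y)\le w(y)$ for all $x,y$ and some measure $w$ of total mass at most $\rho$.

We shall run trials in succession, with fresh randomness, and stop at the first label. Property (2) is preserved, as one sees by conditioning on the time and position at which the last trial starts.

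**Lemma 4.** *A trial of length $T$, mass $\rho$ and failure rate at most $1-\gamma$ yields a trial with the same labels, length $\lceil3/\gamma\rceil T$, mass $\rho/\gamma$ and failure rate at most $1/20$.*

*Proof:* Put $l=\lceil3/\gamma\rceil$. Repeat the trial after each failure, up to $l$ times in all. After a pass, run the chain to time $lT$ and announce pass. The failure rate is at most $e^{-3}<1/20$. Every row of the new pass kernel is at most $\sum_{i<l}(1-\gamma)^iwQ^{(l-1-i)T}$, whose mass is at most $\rho/\gamma$. ∎

**Lemma 5.** *Let $L\ge1$. A trial of length $T$, mass $\rho$ and failure rate at most $1/20$ yields a trial of length $1920\,T$, mass $640\rho/L$ and failure rate at most $1/20$, using at most $C\rho L^{48}$ additional labels.*

*Proof:* Let $K\le w$ be the pass kernel. For each page $u$, define
$$S_u=\Big\{y:\ \sum_{i=1}^5K^i(u,y)>\frac{w(y)}L\Big\}.$$
Then $w(S_u)\le5L$. Also $w>0$ on $S_u$, because $K^i(u,y)\le w(y)$. Let $K_u$ be the restriction of $K$ to $S_u\times S_u$, and put
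$$H_u=\{x\in S_u:\ K_u^4(x,S_u)\ge1/8\}.$$

*Selection.* Start with $\mathcal C=\emptyset$ and examine the pages $u$ in any order. If $w(H_u\setminus\mathcal C)\ge1/8$, select $u$, assign the pages of $H_u\setminus\mathcal C$ to $u$, and add them to $\mathcal C$. At most $8\rho$ pages are selected. At the end,
$$w(H_u\setminus\mathcal C)<1/8\qquad\text{for every }u. \tag{11}$$

*New labels.* For each selected $u$, apply Lemma 3 on $S_u$ with the probability $w/w(S_u)$, the function $\psi(x,y)=K(x,y)/w(y)$, and $\theta=1/(80(5L)^4)$. Since $K_u^4(x,z)=w(S_u)^3\psi_4(x,z)w(z)$, we obtain
$$\sum_jf_j(x)\nu_j(z)\le K_u^4(x,z)\le K^4(x,z),$$
with at most $CL^{48}$ terms, where $f_j\ge0$ and the $\nu_j$ are probability measures. Each row of $K_u^4$ loses mass at most $5\theta\,w(S_u)^4\le1/16$. Thus $\sum_jf_j(x)\ge1/16$ on $H_u$.

From a page $x$ assigned to $u$, run four trials. If all of them pass and the position is $z$, announce the new label $j$ with probability $f_j(x)\nu_j(z)/K^4(x,z)$. This procedure satisfies (2). From every page of $\mathcal C$, it gives a label with probability at least $1/16$.

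*A trial of length $5T$.* From any page $u$, proceed according to the first case that applies. An old label always ends the new trial with that label. Any outcome not specified leads to *fail* at time $5T$.

(a) Suppose $K^5(u,\mathcal V)<1/2$. Run up to five trials, continuing after each pass. A label occurs with probability at least $1/2-5/20=1/4$.

(b) Suppose $K(u,\mathcal C)\ge1/8$. Run one trial. If it passes at a page of $\mathcal C$, continue with the four-trial procedure above. A label occurs with probability at least $1/128$.

(c) In the remaining case, $K^5(u,\mathcal V)\ge1/2$ and $K(u,\mathcal C)<1/8$. By (11) and $K\le w$, the probability of five passes with all five endpoints in $S_u$ is
$$\sum_{x\in S_u}K(u,x)K_u^4(x,S_u)\le K(u,\mathcal C)+w(H_u\setminus\mathcal C)+\frac18\le\frac38 .$$
Hence $\sum_{i=1}^5K^i(u,\mathcal V\setminus S_u)\ge1/8$, and some $i$ has $K^i(u,\mathcal V\setminus S_u)\ge1/40$. Run $i$ trials. If all of them pass and the position is outside $S_u$, run the chain to time $5T$ and announce pass.

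Passes occur only in case (c). Outside $S_u$ we have $K^i(u,y)\le w(y)/L$. So every row of the new pass kernel is at most
$$\frac1L\sum_{i=1}^5wQ^{(5-i)T}.$$
The new trial thus has mass $5\rho/L$ and failure rate at most $1-1/128$. Lemma 4 with $\gamma=1/128$ completes the proof. ∎

*Proof of Theorem 2:* Take one step from $x$ to $y$, and announce pass with probability $\min\{1,w(y)/Q(x,y)\}$ and fail otherwise. By (5) and Lemma 4, we obtain a trial without labels, of length $\lceil3/\gamma\rceil$, mass $\rho_0=\rho/\gamma\ge1$ and failure rate at most $1/20$.

Put $\lambda=2\rho_0^{1/b}$, and for $j\ge0$ let
$$z_j=\lambda^{(97/96)^j},\qquad\rho_j=\frac{\lambda\rho_0}{z_j},\qquad L_j=640\,z_j^{1/96}.$$
Lemma 5 with $L=L_j$ takes mass $\rho_j$ to mass $\rho_{j+1}$. It adds at most $C\lambda\rho_0z_j^{-1/2}$ labels. Since $\lambda\ge2$, the sum of $z_j^{-1/2}$ is bounded by a universal constant. The total number of labels is therefore at most $C\rho_0^{1+1/b}$.

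Stop at the first $j$ with $(97/96)^j\ge b+3$. Then $z_j\ge\lambda^{b+3}\ge4\lambda\rho_0$, so $\rho_j\le1/4$. The final trial passes with probability at most $1/4$ and fails with probability at most $1/20$. Hence it announces a label with probability at least $1/2$. Its length is
$$T=\lceil3/\gamma\rceil\,1920^{\,j}\le Cb^C/\gamma .$$
Repeating it until a label appears gives (2) and (3). ∎

### 5.3 Tradeoff between the number of groups and the time

The order in Theorem 2 cannot be less than $\rho/\gamma$, as $Q=I$ with $w\equiv\gamma$ shows. We next show that linear order cannot be reached in bounded time.

**Proposition 2.** *Let $T\ge1$ be an integer, let $D\ge5$ be a power of 5, and put $r=D^T$. There is a web whose link matrix is within $2/5$ of a stochastic matrix of rank $r$, and for which every regeneration rule with time constant $T$ has order*
$$s\ge\frac{r^{1+1/T}}{3\cdot20^{T}} .$$

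With $D=25^T$, the ratio $s/r$ tends to infinity while $T$ is proportional to $\sqrt{\log r}$. So order $O(r)$ requires time $\Omega(\sqrt{\log r})$ in the worst case.

*Proof:* Let $\mathcal A$ be the coordinate space of size $D$ over $\mathbb F_5$. The pages are the $rD$ words $(a_0,\dots,a_T)$ over $\mathcal A$. Such a word links to $(a_1,\dots,a_T,c)$ whenever $\langle a_0,c\rangle\ne1$. At least $4/5$ of the letters $c$ are allowed. Allowing all of them gives a stochastic matrix of rank $r$ at distance at most $2/5$.

Suppose that $E,F\subset\mathcal A$ contain no pair with inner product 1. Let $\omega=e^{2\pi \mathrm i/5}$. Then
$$0=\sum_{l=0}^4\omega^{-l}\sum_{a\in E,\,c\in F}\omega^{l\langle a,c\rangle}.$$
For $l\ne0$, the matrix $(\omega^{l\langle a,c\rangle})$ has spectral norm $\sqrt D$. Hence $|E||F|\le4\sqrt{D|E||F|}$, that is, $|E||F|\le16D$.

Let $Q=A^T$, and fix $k\le T$ and a label $j$ with $h_k(\cdot,j)\ne0$. By (2), $h_k(x,j)\nu_j(z)\le Q^k(x,z)$. If $Q^k(x,z)>0$ for $x=(a_0,\dots,a_T)$, then
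$$z=(a_k,\dots,a_T,c_0,\dots,c_{k-1}),\qquad\langle a_i,c_i\rangle\ne1\ \text{ for all } i<k .$$
The path is unique, so $Q^k(x,z)\le(5/(4D))^k$.

All pairs in $\operatorname{supp}h_k(\cdot,j)\times\operatorname{supp}\nu_j$ therefore share the word $(a_k,\dots,a_T)$. Applying the bound on $|E||F|$ to each pair of coordinates $(a_i,c_i)$ shows that there are at most $(16D)^k$ such pairs. Thus
$$\sum_xh_k(x,j)=\sum_{x,z}h_k(x,j)\nu_j(z)\le20^k .$$
Summing over $k\le T$ and $j$, and using (3), gives $rD/2\le\frac{20}{19}\,s\,20^T$. ∎

## 6 Aggregation of the dynamics under random clocks

PageRank is an average over time. We now approximate the distribution at each individual time, for a surfer who moves at the rings of a Poisson clock of rate one. The transition matrix is $e^{t(A-I)}$, the continuous-time counterpart of the averaged gossip matrices in [5].

**Theorem 3.** *Suppose that Assumption 1 (i) holds, and let $\epsilon\in(0,1)$. Put $\ell_0=\tau\gamma^{-1}\log^C(2r/\gamma)$ and $t_0=C\ell_0\log(2\ell_0/\epsilon)$. There is an aggregated web of order at most $Crt_0/\gamma$ such that*
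$$\sup_{t\ge t_0}\big\|e^{t(A-I)}-We^{t(\Phi-I)}V\big\|_1\le\epsilon .$$

The model records the last label and the number of steps since it was announced, up to a cutoff. Over an infinite horizon, the cutoff may be exceeded infinitely often. The next lemma shows that the resulting delays can be replaced by their means.

**Lemma 6.** *Let $(Y_k,D_k)$ be a process with $Y_k$ in a finite set and $D_k\ge0$, such that the law of $(Y_k,D_k)$ given the past depends only on $Y_{k-1}$. Suppose that $\mathbb ED_k^2\le\zeta^6$ for all $k\ge1$, where $0<\zeta\le1/20$. Put $d(y)=\mathbb E[D_k\mid Y_{k-1}=y]$. Let $e_0,e_1,\dots$ be independent unit exponentials, independent of this process. Consider two motions:*

*(i) The first stays at $Y_k$ for time $e_k$ and is then delayed, in none of the states, for time $D_{k+1}$.*

*(ii) The second stays at $Y_k$ for time $(1+d(Y_k))e_k$ and has no delays.*

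*If the first motion is delayed at time $t$ with probability at most $\zeta$, then the two laws at time $t$ are within $16\zeta$ in the 1-norm.*

*Proof:* We may assume $t>0$. Write $p_k(u)=e^{-u}u^k/k!$, $c_k=1+d(Y_k)$ and $S_k=D_1+\dots+D_k$. Let $\Pi$ be the Poisson process with spacings $e_k$. The first motion is in its $k$th stay at time $t$ on the event
$$\mathcal E_k=\{u>0,\ \Pi(u)=k\},\qquad u:=t-S_k ,$$
up to a null set.

Condition on the whole sequence $(Y_i,D_i)$. Let $\alpha$ be uniform on the simplex with $k+1$ vertices, and put $\bar c=\sum_{i\le k}\alpha_ic_i$. The sum $\sum_{i\le k}c_ie_i$ is distributed as $\bar c$ times an independent variable with density $p_k$. The second motion is in its $k$th stay at time $t$ with probability equal to $c_k$ times the density of this sum at $t$. Since $c_k\ge1$, that probability is at least
$$\mathbb E_\alpha\big[\bar c^{-1}p_k(t/\bar c)\big]. \tag{12}$$

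If $u>0$, then $\mathcal E_k$ has conditional probability $p_k(u)$. Given $\mathcal E_k$, the $k+1$ spacings of $[0,u]$, divided by $u$, have the law of $\alpha$. So (12) is the conditional mean of $\mathbf 1_{\mathcal E_k}\Xi$, where now
$$\bar c=1+\frac1u\int_0^ud(Y_{\Pi(v)})\,dv,\qquad\Xi=\frac{p_k(t/\bar c)}{\bar c\,p_k(u)} .$$
Hence the law $\widetilde p$ of the second motion satisfies
$$\widetilde p(y)\ge\sum_k\mathbb E\big[\Xi;\ \mathcal E_k,\ Y_k=y\big]. \tag{13}$$

Let $I(v)=\int_0^vd(Y_{\Pi(v')})\,dv'$. The process $M(v)=S_{\Pi(v)}-I(v)$ is a martingale with $\mathbb EM(t)^2=\mathbb E\sum_{i\le\Pi(t)}D_i^2\le\zeta^6t$. Also $\mathbb ES_{\Pi(t)}=\mathbb EI(t)\le\zeta^3t$. By the Doob and Markov inequalities, with probability at least $1-4\zeta^2$ we have
$$\sup_{v\le t}|M(v)|\le\zeta^2\sqrt t,\quad\sup_{v\le t}|\Pi(v)-v|\le\frac{\sqrt t}\zeta,\quad S_{\Pi(t)}\le\zeta t,\quad I(t)\le\zeta t. \tag{14}$$

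Suppose that (14) and $\mathcal E_k$ both hold. Then $u\ge t/2$, $\bar c\le1+2\zeta$ and $\bar cu=t-M(u)$. Thus $t/\bar c=u(1+\theta)$, where $\theta=M(u)/(\bar cu)$ satisfies $|\theta|\le\min\{2\zeta,\,2\zeta^2/\sqrt t\}$. Using $\ln(1+\theta)\ge\theta-\theta^2$, we get
$$\ln\Xi=-\ln\bar c+k\ln(1+\theta)-u\theta\ge-2\zeta+(k-u)\theta(1-\theta)-u\theta^2\ge-6\zeta .$$
By (13), the two laws have common mass at least $(1-6\zeta)(1-4\zeta^2-\zeta)\ge1-8\zeta$. ∎

*Proof of Theorem 3:* Apply Lemma 1 and Theorem 2 to $(A^\tau)^T$ with $b=\log(2r/\gamma)$. Counting time in steps of $A^T$, we obtain a regeneration rule of order $s\le Cr/\gamma$ and time constant $\ell\le C\ell_0$. Apply it afresh after each regeneration.

By (2), the pair $(i,a)$ formed by the last label and the number of steps since it was announced is a Markov chain from the first regeneration on. Given this pair, the position has law
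$$\nu_{i,a}=\mathbb P_{\nu_i}\{X_a\in\cdot\mid\sigma>a\}.$$

Put $\zeta=\epsilon/20$, $q=\lceil\log(12\ell^2/\zeta^6)\rceil$ and $\bar a=q\ell$. Call a pair *young* if $a<\bar a$. Start from a pair $(j,0)$ and move at the rings of the clock. Let $Y_0,Y_1,\dots$ be the successive young pairs, and let $D_k$ be the time spent in other pairs between $Y_{k-1}$ and $Y_k$.

A nonzero $D_k$ requires that a cycle start at $Y_{k-\bar a}$. In that case $D_k$ is a sum of $(\sigma-\bar a)_+$ unit exponentials. By (3),
$$\mathbb ED_k^2\le2\max_i\mathbb E_{\nu_i}(\sigma-\bar a)_+^2\le2\ell^2\sum_{l\ge0}(2l+1)2^{-q-l}=12\ell^22^{-q}\le\zeta^6 .$$
At any step, and hence at any time, the probability that the pair is not young is at most
$$\sum_{a\ge\bar a}\max_i\mathbb P_{\nu_i}\{\sigma>a\}\le2\ell2^{-q}\le\zeta .$$
So Lemma 6 applies at every time.

The groups are the young pairs that can occur, together with countdown pairs $(j,-a)$ for $1\le a\le\bar a$. There are at most $2s\bar a$ of them. We define the three matrices as follows.

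- On young pairs, $\Phi^T=I+\operatorname{diag}(1+d)^{-1}(\overline P-I)$, where $\overline P$ is the kernel of $Y$. This generates the second motion of Lemma 6. A countdown pair $(j,-a)$ moves to $(j,-a+1)$.
- $V$ sends page $x$ to $(j,-a)$ with probability $h_a(x,j)$. The remaining mass, at most $2^{-q}$, is placed arbitrarily.
- $W$ sends a young pair $(i,a)$ to $\nu_{i,a}$, and a countdown pair $(j,-a)$ to $\nu_j$.

For $t\ge4\bar a$, the clock has rung fewer than $\bar a$ times with probability at most $2^{\bar a}e^{-t/2}\le2^{-q}$. Thus, outside an event of probability at most $2\cdot2^{-q}$, the first regeneration and the end of the countdown can be coupled to occur together, by time $t$ and with the same label. Lemma 6 compares the two laws from that moment on. The total error is at most $16\zeta+4\cdot2^{-q}\le\epsilon$. Finally, $4\bar a\le t_0$ for a suitable $C$. ∎

## 7 Discussion on aggregation-based methods

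Singular perturbation methods start from weakly coupled groups [6, 7]. Approximations that are uniform in time are known for asymptotic families with separated scales, for example in Rohlicek and Willsky [9] and Berglund [10]. Kitaev [11] shows, with universal constants, that almost idempotent channels factor approximately through a smaller system. Almost idempotence is again a separation of scales. Assumption 1 requires no separation: in Section 4.2, the host graph is arbitrary and the surfer may change hosts at every step.

Two recent works give general error bounds. Michel and Siegle [12] treat arbitrary chains and a given reduction. For stochastic reductions, their bound on the transient error grows linearly with time. The closest work is that of Fornace and Lindsey [13]. They compress a reversible chain to a Markov chain on selected states, and bound the spectral and nuclear norm errors through a Nyström approximation. Theorem 1 differs in covering directed webs, controlling the 1-norm from every initial page, and tying the order to that of an arbitrary linear model.

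The qualitative background of Theorem 2 is classical. Doeblin's condition is linked to closeness to a compact operator by Yosida and Kakutani [14]. The existence of small sets is treated in [15], and Kendall and Montana [16] show that two steps suffice when transition densities exist. Turning a minorization into a regeneration is the splitting device of Nummelin [17] and of Athreya and Ney [18]. For a single target distribution, Aldous, Lovász and Winkler [19] relate stopping, minorization and mixing times with universal constants. What Theorem 2 adds is a linear number of distributions together with a polylogarithmic time, however slowly the chain mixes.

Several of our tools are adapted from elsewhere. Lemma 3 combines random sampling, as used by Croot and Sisask [20], with the removal of rare pairs familiar from proofs of the Balog–Szemerédi–Gowers theorem [21]. The doubly exponential schedule in Section 5.2 resembles Seymour's region growing [22]. Matching mean holding times, as in Lemmas 2 and 6, is standard in the lumping of semi-Markov processes [23].

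The results have limitations. The constants from Section 5 are very large, and the exponent of $b$ is several hundred. Theorem 1 is therefore a structural statement about small $m\tau$, and it offers no gain at the customary value $m=0.15$. The groups overlap, and their construction uses the whole link matrix. Theorem 3 concerns continuous time, and makes no claim about the individual powers $A^k$.

## 8 Conclusion

We have shown that a crude approximation of rank $r$ at one time scale yields a stochastic web of order $O(r)$ that reproduces PageRank at all sufficiently small teleportation probabilities. The mechanism is exact regeneration, obtained by a multi-level construction. The same mechanism gives an infinite-horizon model for the continuous-time dynamics when a power of the link matrix is close to low rank.

Proposition 2 shows that regeneration with linear order needs a power of $\log r$ in time. It does not show that the logarithmic factor is needed in the PageRank bound itself, and this remains open. Another open problem is to construct the groups using only communication among linked pages.
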